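# M♮-concave Polynomials and an Exchange Axiom with a Fixed Partner

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that every M♮-concave polynomial on the nonnegative integer orthant is a sum of bivariate M♮-concave functions arranged along a binary tree. This extends the tree representation of quadratic functions to all degrees, and it also holds for closed formulas involving exponentials and logarithms. On the orthant, these sums are exactly the functions whose exchange partner can be chosen from the difference of the two points alone. They are also exactly the functions that stay M♮-concave when averaged over finitely supported nonnegative shifts. For real-valued set functions of fixed degree, we show that M♮-concavity leaves only linearly many free parameters. Finally, for fixed degree $d$, M♮-concavity on a box with sides at least $3d-4$ can be decided in time polynomial in the input length and the side lengths. On the unit cube the problem is co-NP-complete for $d\ge10$.

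**Keywords** discrete convex analysis · exchange property · gross substitutes · polynomial · tree metric

**Mathematics Subject Classification** 90C27 · 52B40 · 68Q17

## 1 Introduction and Results

M♮-concave functions are a central object of discrete convex analysis [14]. In mathematical economics they appear as the valuations with the gross substitutes property [8, 12]. Two difficulties limit their use in modeling. Few explicit formulas are known to be M♮-concave, the main examples being the laminar concave functions [14]. Moreover, the class is not closed under addition or expectation, which is an obstacle in stochastic models (see [4]).

The quadratic case is well understood: Hirai and Murota [10] showed that a quadratic function on the integer lattice is M-convex exactly when it has a tree representation (see also [15]). To our knowledge, no such description was available in any higher degree. We give one for all degrees, and show that the same structure determines when M♮-concavity survives expectation.

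Let $n\ge2$ and $N=\{1,\dots,n\}$. We write $\chi_i$ for the $i$-th unit vector, $\chi_0=\mathbf 0$, $x(A)=\sum_{i\in A}x_i$, and $\mathrm{supp}^+(x)=\{i\mid x_i>0\}$. A real-valued function on a nonempty subset of $\mathbb Z^n$ is given the value $-\infty$ elsewhere. It is *M♮-concave* if

**(M♮-EXC)** for all $x,y$ in its domain and $i\in\mathrm{supp}^+(x-y)$, some $j\in\mathrm{supp}^+(y-x)\cup\{0\}$ satisfies
$$f(x)+f(y)\le f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$

Murota and Shioura [16, Th. 1.2 (ii)] proved that on an integral polymatroid, such as $\mathbb Z_+^n$ or a box $[\mathbf 0,b]$, this is equivalent to the following simpler axiom:

**(P1)** for all $x,y$ in the domain with $x(N)<y(N)$, some $j\in\mathrm{supp}^+(y-x)$ satisfies
$$f(x)+f(y)\le f(x+\chi_j)+f(y-\chi_j). \tag{1.1}$$

A *binary tree* on $N$ is a family $\mathcal T$ of subsets, obtained by starting with $N$ and splitting each non-singleton member $A$ into two nonempty *children* $A_1,A_2$. Let $\mathcal T^\circ$ consist of its $n-1$ non-singleton members. A function of the form
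$$f(x)=\sum_{A\in\mathcal T^\circ}g_A\bigl(x(A_1),x(A_2)\bigr) \tag{1.2}$$
is called a *$\mathcal T$-sum*, or a *tree sum*, of the bivariate functions $g_A$.

We say that $f:\mathbb Z_+^n\to\mathbb R$ has a *closed form* if it extends to a continuous function on $\mathbb R_+^n$ that is given on the open orthant by a finite formula in the coordinates, real constants, the four arithmetic operations, $\exp$ and $\log$. Denominators must be nonzero, and arguments of logarithms positive, throughout the open orthant. Polynomials, Cobb–Douglas functions and log-sum-exp functions are examples.

Put $\Sigma_m=\{x\in\mathbb Z_+^n\mid x(N)\le m\}$. Our main result is the following.

**Theorem 1.1**

(i) *Let $p$ be a real polynomial of degree at most $d$, where $d\ge2$, and let $S\subseteq\mathbb Z^n$ contain a translate of $\Sigma_{3d-4}$. If the restriction of $p$ to $S$ is M♮-concave, then $p$ is a tree sum of bivariate polynomials of degree at most $d$.*

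(ii) *Let $f:\mathbb Z_+^n\to\mathbb R$ be a polynomial or, more generally, have a closed form. Then $f$ is M♮-concave if and only if it is a tree sum of M♮-concave functions $g_A:\mathbb Z_+^2\to\mathbb R$.*

We do not claim that the summands can be made polynomial and M♮-concave at the same time. For $d\ge3$, the size $3d-4$ cannot be replaced by $2d-4$ (Section 6.2).

Tree sums are characterized by the axiom obtained from (P1) by choosing $j$ before the base point:

**(P0)** for every $v\in\mathbb Z^n$ with $v(N)>0$, there is $j\in\mathrm{supp}^+(v)$ such that (1.1) holds for all $x,y\in\mathbb Z_+^n$ with $y-x=v$.

**Theorem 1.2** *For $f:\mathbb Z_+^n\to\mathbb R$, the following are equivalent.*

(i) *$f$ satisfies* (P0).

(ii) *$f$ is a tree sum of M♮-concave functions on $\mathbb Z_+^2$.*

(iii) *$x\mapsto\mathbb E f(x+\xi)$ is M♮-concave for every finitely supported random vector $\xi\in\mathbb Z_+^n$.*

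(iv) *$x\mapsto\mathbb E f(x+\xi)$ is M♮-concave whenever $\xi$ has independent binomial components.*

(v) *On every finite subset of $\mathbb Z_+^n$, $f$ agrees with a polynomial that is M♮-concave on $\mathbb Z_+^n$.*

Let $\mathcal C_{\mathcal T}$ be the set of M♮-concave $\mathcal T$-sums on $\mathbb Z_+^n$.

**Corollary 1.3** *Among the convex cones of M♮-concave functions $\mathbb Z_+^n\to\mathbb R$ that are closed under the shifts $f\mapsto f(\cdot+z)$, $z\in\mathbb Z_+^n$, the maximal ones are exactly the cones $\mathcal C_{\mathcal T}$, one for each binary tree.*

The unit cube is too small for Theorem 1.1, but low degree is still very restrictive there. The *degree* of a set function $f:\{0,1\}^n\to\mathbb R$ is the degree of its multilinear polynomial.

**Theorem 1.4** *For $d\ge1$, the M♮-concave functions $\{0,1\}^n\to\mathbb R$ of degree at most $d$ form a finite union of polyhedral cones, each of dimension at most $1+2^{(d-1)^2}n$.*

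In comparison, the submodular functions of degree at most $d$ form a cone of dimension $\Theta(n^d)$ for fixed $d$. Without a degree bound, the dimension of the set of M♮-concave set functions is exponential in $n$ [9].

Our last result shows that recognition is easier on large boxes than on the unit cube.

**Theorem 1.5** *Fix $d\ge2$, and let the input be a polynomial $p$ of degree at most $d$ with rational coefficients.*

(i) *Given also $b\in\mathbb Z^n$ with all $b_i\ge3d-4$, one can decide whether $p$ is M♮-concave on $[\mathbf 0,b]$ in time polynomial in the input length and $b(N)$.*

(ii) *If $d\ge10$, deciding whether $p$ is M♮-concave on $\{0,1\}^n$ is co-NP-complete.*

## 2 Proof of Theorem 1.1

Put $\Delta_if(x)=f(x+\chi_i)-f(x)$ and $a_{ij}=a^f_{ij}=-\Delta_i\Delta_jf$. We use the local exchange properties in the following form, where $i=j$ is allowed:

**(L1)** $a_{ij}(x)\ge0$;

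**(L2)** $a_{ij}(x)\ge\min\{a_{ik}(x),a_{jk}(x)\}$ for $k\notin\{i,j\}$.

Each inequality is imposed whenever all points occurring in it lie in the domain.

**Proposition 2.1** ([16, Ths. 4.2 and 4.4 (ii)]) *Every M♮-concave function satisfies* (L1) *and* (L2). *The converse holds for real-valued functions on $\mathbb Z_+^n$ or on a box $[\mathbf 0,b]$.*

For distinct $i,j,k$, the three instances of (L2) say that the minimum of $a_{ij}(x),a_{ik}(x),a_{jk}(x)$ is attained at least twice. In particular,
$$(a_{ij}-a_{ik})(a_{ij}-a_{jk})(a_{ik}-a_{jk})=0\quad\text{at }x. \tag{2.1}$$
In general the vanishing factor depends on $x$. We first show that tree sums arise when it does not, and then that a closed form forces this to happen.

### 2.1 Properties of tree sums

For $g:\mathbb Z_+^2\to\mathbb R$, define
$$R_0g=-\Delta_1\Delta_2g,\qquad R_1g=\Delta_1(\Delta_2-\Delta_1)g,\qquad R_2g=\Delta_2(\Delta_1-\Delta_2)g.$$
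By Proposition 2.1, $g$ is M♮-concave if and only if these three functions are nonnegative.

Given a representation (1.2), let $A\in\mathcal T$ be the child $B_t$ of $B$, and put
$$\ell_A(x)=R_0g_A\bigl(x(A_1),x(A_2)\bigr)+R_tg_B\bigl(x(B_1),x(B_2)\bigr).$$
The first term is omitted when $A$ is a singleton. For $A=N$, we define $\ell_N$ by the first term alone. Since $R_0+R_t=-\Delta_t^2$, taking differences in (1.2) gives
$$a_{ij}(x)=\sum_{A\in\mathcal T:\ i,j\in A}\ell_A(x)\qquad(i,j\in N). \tag{2.2}$$

**Lemma 2.2** *A function $f:\mathbb Z_+^n\to\mathbb R$ is a $\mathcal T$-sum if and only if*
$$\text{for each }A\in\mathcal T^\circ,\text{ the functions }a_{ij}\ (i\in A_1,\ j\in A_2)\text{ coincide.} \tag{2.3}$$
*If such an $f$ is a polynomial of degree at most $d$, the $g_A$ can be chosen to be polynomials of degree at most $d$.*

*Proof* Necessity follows from (2.2). For sufficiency we use induction on $n$.

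Let $c$ be the common function in (2.3) for $A=N$. For $i,i'\in N_1$ and $j\in N_2$, we have
$$\Delta_ic=\Delta_ia_{i'j}=\Delta_{i'}a_{ij}=\Delta_{i'}c.$$
Thus $c(x+\chi_i)=c(x+\chi_{i'})$, and the same holds within $N_2$. Hence $c(x)$ depends only on $x(N_1)$ and $x(N_2)$.

Fix $i\in N_1$ and $j\in N_2$, and put
$$g(u,v)=f(u\chi_i+v\chi_j)-f(u\chi_i)-f(v\chi_j)+f(\mathbf 0).$$
Then $R_0g(x(N_1),x(N_2))=c(x)$. So all mixed differences of $f(x)-g(x(N_1),x(N_2))$ between $N_1$ and $N_2$ vanish. Writing $x=(x',x'')$ accordingly and using $g(u,0)=g(0,v)=0$, we obtain
$$f(x)=g\bigl(x(N_1),x(N_2)\bigr)+f(x',\mathbf 0)+f(\mathbf 0,x'')-f(\mathbf 0).$$

The two restrictions of $f$ inherit (2.3). A univariate restriction and the constant term are absorbed into $g$, and the induction hypothesis applies to any other restriction. For a polynomial, none of these operations increases the degree. □

**Lemma 2.3** *For a $\mathcal T$-sum $f$ on $\mathbb Z_+^n$, the following are equivalent:*

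(a) *$f$ is M♮-concave;*

(b) *$\ell_A\ge0$ for all $A\in\mathcal T$;*

(c) *$f$ is a $\mathcal T$-sum of M♮-concave functions.*

*Proof* Assume (a). By (2.2), $\ell_N=a_{ij}\ge0$ for $i\in N_1$, $j\in N_2$. If $A$ has parent $B$, choose $k\in B\setminus A$ and $i,j$ such that $A$ is the smallest member containing both; here $i=j$ if $A$ is a singleton. Then $a_{ik}=a_{jk}=a_{ij}-\ell_A$, and (L2) gives (b).

Assume (b). Then (L1) follows from (2.2). The smallest members of $\mathcal T$ containing $\{i,k\}$ and $\{j,k\}$ are comparable, and the larger of them contains $\{i,j\}$. So (2.2) also gives (L2), and (a) holds. Applied to a representation with M♮-concave summands, this argument also shows that (c) implies (a).

It remains to derive (c) from (b). Let $A=B_t$ be a non-singleton member other than $N$. Put
$$\mu(m)=\min\{R_0g_A(u,v)\mid u,v\in\mathbb Z_+,\ u+v=m\},$$
and choose $\psi:\mathbb Z_+\to\mathbb R$ with $-\Delta^2\psi=\mu$. Subtract $\psi(u+v)$ from $g_A(u,v)$, and add to $g_B$ the function $\psi$ of its $t$-th variable. This does not change $f$.

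Among the functions $R_sg_C$, only the two terms of $\ell_A$ change. They become $R_0g_A-\mu(x(A))$ and $R_tg_B+\mu(x(A))$. The first is nonnegative by the definition of $\mu$. The second is nonnegative by (b), because $(x(A_1),x(A_2),x(B\setminus A))$ ranges over all of $\mathbb Z_+^3$.

Each $R_sg_C$ occurs in exactly one $\ell_A$, and $\ell_A$ has a single term when $A$ is $N$ or a singleton. After the above operation has been performed for all other $A$, every $R_sg_C$ is therefore nonnegative. □

### 2.2 Construction of the tree

Consider the following condition on $f:\mathbb Z_+^n\to\mathbb R$:

**(T)** for all distinct $i,j,k$, two of the functions $a_{ij},a_{ik},a_{jk}$ coincide on $\mathbb Z_+^n$.

**Lemma 2.4** *Let $f$ satisfy* (T). *Suppose that* (L2) *holds at every point of a nonempty set $X\subseteq\mathbb Z_+^n$, and that any two of the functions $a_{ij}$ that agree on $X$ agree everywhere. Then $f$ is a tree sum.*

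*Proof* Choose a nonempty finite set $X_0\subseteq X$ on which distinct functions $a_{ij}$ remain distinct. Choose positive weights $w(x)$, avoiding finitely many hyperplanes, so that the numbers
$$c_{ij}=\sum_{x\in X_0}w(x)a_{ij}(x)$$
are equal only when the corresponding functions are equal.

By (T), any triple can be labeled so that $a_{ik}=a_{jk}$. Then (L2) gives $c_{ij}\ge c_{ik}=c_{jk}$. Thus the minimum of $c$ on each triple is attained at least twice.

Let $A\subseteq N$ with $|A|\ge2$, and let $\gamma$ be the minimum of $c_{ij}$ over distinct $i,j\in A$. The relation "$i=j$ or $c_{ij}>\gamma$" is then an equivalence relation on $A$ with at least two classes. Take one class as $A_1$, and put $A_2=A\setminus A_1$. All pairs across this split have $c_{ij}=\gamma$, so their functions $a_{ij}$ coincide. Splitting recursively gives a tree satisfying (2.3), and Lemma 2.2 applies. □

### 2.3 Polynomials and closed forms

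We prove part (i) of Theorem 1.1. After a translation, we may assume $\Sigma_{3d-4}\subseteq S$. Then $p$ satisfies (L2) at every point of $X=\Sigma_{3d-6}$.

A polynomial $q$ of degree at most $r$ that vanishes on $\Sigma_r$ is zero, by Newton's formula
$$q(x)=\sum_{k\in\Sigma_r}\Delta_1^{k_1}\cdots\Delta_n^{k_n}q(\mathbf 0)\prod_{i\in N}\binom{x_i}{k_i}.$$
The polynomials $a_{ij}$ have degree at most $d-2$, so they are determined by their values on $X$. The product in (2.1) has degree at most $3d-6$ and vanishes on $X$. It is therefore the zero polynomial, and so is one of its factors. This proves (T), and Lemmas 2.4 and 2.2 give part (i).

In part (ii), sufficiency is contained in Lemma 2.3. For necessity, extend $f$ to $\mathbb R_+^n$ by its closed form, and let $G$ be the product in (2.1). On the open orthant, $G$ is real analytic and definable in the real exponential field.

By Wilkie's theorem [18], every subset of $\mathbb R$ definable in this field is a finite union of points and intervals. Hence, if $G$ has infinitely many zeros on an axis-parallel half-line in the open orthant, it vanishes on an interval, and by analyticity on the whole half-line. Since $G$ vanishes at all positive integer points, applying this to one coordinate after another shows that $G$ vanishes on the open orthant.

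One of the three analytic factors must then vanish identically there, and by continuity on $\mathbb R_+^n$. Thus (T) holds. Lemma 2.4 with $X=\mathbb Z_+^n$ and Lemma 2.3 complete the proof. □

## 3 Proof of Theorem 1.2

The implication (iii) ⇒ (iv) is trivial. We prove (ii) ⇒ (i) ⇒ (iii) in Section 3.1, (iv) ⇒ (ii) and (v) ⇒ (ii) in Section 3.2, and (ii) ⇒ (v) in Section 3.3.

### 3.1 Proof of "(ii) ⇒ (i) ⇒ (iii)"

Assume (ii), and let $v(N)>0$. Starting from $N$, repeatedly pass to a child on which the sum of $v$ is positive. This ends at a singleton $\{j\}$ with $v_j>0$, and the choice does not involve a base point.

We verify (1.1) for each summand. Summands with $j\notin A$ are unchanged. Otherwise, say $j\in A_1$, and put
$$z=(x(A_1),x(A_2)),\qquad w=(y(A_1),y(A_2)).$$
By construction, $w_1>z_1$ and $w_1+w_2>z_1+z_2$. Hence $w-\chi_1$ can be reached from $z$ within $\mathbb Z_+^2$ by steps $\chi_2$, $\chi_1$ and $\chi_1-\chi_2$.

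The function $\Delta_1g_A$ does not increase along these steps, because $R_0g_A$, $(R_0+R_1)g_A$ and $R_1g_A$, respectively, are nonnegative. Thus $\Delta_1g_A(w-\chi_1)\le\Delta_1g_A(z)$, which is the required inequality. This proves (P0).

Once $j$ is fixed for every $v$, the inequalities in (P0) are linear in $f$ and are preserved by shifts. They therefore hold for $\mathbb Ef(\cdot+\xi)$. This function satisfies (P1), so it is M♮-concave by [16, Th. 1.2 (ii)].

### 3.2 Proof of "(iv) ⇒ (ii)" and "(v) ⇒ (ii)"

In both cases $f$ is M♮-concave. Under (iv), take all success probabilities to be zero. Under (v), note that each instance of (L1) or (L2) involves finitely many points.

Claim: For distinct $i,j,k$ and every $m\ge1$, two of $a_{ij},a_{ik},a_{jk}$ agree on $\{0,\dots,m\}^n$.

(Proof of Claim) Under (v), choose an M♮-concave polynomial agreeing with $f$ on $\{0,\dots,m+1\}^n$. It satisfies (T) by Section 2.3.

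Under (iv), let $\xi_l$ be binomial with parameters $m$ and $t_l$. The second differences of the averaged function at $\mathbf 0$ are the polynomials
$$\mathbb E\,a_{ij}(\xi)=\sum_{x\in\{0,\dots,m\}^n}a_{ij}(x)\prod_{l\in N}\binom m{x_l}t_l^{x_l}(1-t_l)^{m-x_l}.$$
They satisfy (2.1) for all $t\in[0,1]^n$, so two of them are equal as polynomials in $t$. The claim follows from the linear independence of the Bernstein polynomials.

For each triple, one pair works for infinitely many $m$. Hence (T) holds, and Lemmas 2.4 and 2.3 give (ii).

### 3.3 Proof of "(ii) ⇒ (v)"

By Lemma 2.3, it suffices to apply the following lemma to each summand.

**Lemma 3.1** *For every M♮-concave $g:\mathbb Z_+^2\to\mathbb R$ and every integer $K\ge1$, some polynomial is M♮-concave on $\mathbb Z_+^2$ and agrees with $g$ whenever $u+v\le K$.*

*Proof* Write $s=u+v$ and $t=u-v$. Let $p$ be a polynomial of degree at most $D=3K+2$ that agrees with $g$ for $s\le D$. Put
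$$\omega(z)=\prod_{k=-K}^{K}(z-k)^{2D}.$$
This polynomial is even, nonnegative, and nondecreasing on $\mathbb Z_+$. It satisfies $\omega(z)\ge|z|^{2D}$ for integers with $|z|>K$.

Let $\Omega$ be the polynomial with $\Omega(0)=\Omega(1)=0$ and $\Omega(z+1)-2\Omega(z)+\Omega(z-1)=\omega(z)$. It vanishes at the integers with $|z|\le K+1$. Define
$$r(u,v)=-\Omega(u)-\Omega(v)-\Omega(t)-2\Omega(s).$$
Then $r=0$ for $s\le K$, and direct calculation gives
$$\begin{aligned}
R_0r&=2\omega(s+1)-\omega(t)\ \ge\ \omega(s+1),\\
R_1r&=\omega(u+1)+\omega(t)+\omega(t+1),\\
R_2r&=\omega(v+1)+\omega(t)+\omega(t-1).
\end{aligned}$$
All three are nonnegative on $\mathbb Z_+^2$.

Both $\max\{u,|t|\}$ and $\max\{v,|t|\}$ are at least $s/3$. Hence $R_lr\ge(s/3)^{2D}$ for $s>3K$ and $l=0,1,2$, whereas $|R_lp|=O(s^D)$. For $s\le3K$ we have $R_lp=R_lg\ge0$. Therefore $p+Cr$ has the required properties for large $C$. □

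This completes the proof of Theorem 1.2.

### 3.4 Proof of Corollary 1.3

By Lemma 2.3, each $\mathcal C_{\mathcal T}$ is a convex cone closed under shifts. Let $\mathcal C$ be any such cone of M♮-concave functions. Its members satisfy Theorem 1.2 (iii), so $\mathcal C$ is covered by the finitely many linear spaces of $\mathcal T$-sums. A convex set covered by finitely many linear subspaces lies in one of them. Thus $\mathcal C\subseteq\mathcal C_{\mathcal T}$ for some $\mathcal T$.

It remains to show that these cones are incomparable. The function $-\sum_{A\in\mathcal T}x(A)^2$ belongs to $\mathcal C_{\mathcal T}$ and has $a_{ij}=2\,|\{A\in\mathcal T\mid i,j\in A\}|$. Any split of $N$ other than the one in $\mathcal T$ separates both a pair with $a_{ij}=2$ and a pair with $a_{ij}>2$. Repeating this argument within the children shows that only $\mathcal T$ satisfies (2.3). □

## 4 Proof of Theorem 1.4

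We identify set functions with multilinear polynomials and write $\partial_j$ for the partial derivative. A linear space $W$ of such polynomials has *width at most $r$* if, at every 0-1 point $x$, the linear functionals
$$p\mapsto\partial_jp(x)\qquad(j\text{ with }x_j=0)$$
on $W$ span a space of dimension at most $r$.

**Lemma 4.1** *If $W$ has width at most $r$ and its members have degree at most $e$, then $\dim W\le D(e,r)$, where*
$$D(0,r)=1,\qquad D(e,r)=1+re\,D(e-1,2r).$$

*Proof* We use induction on $e$, the case $e=0$ being clear. Order monomials by degree and then lexicographically. Choose a maximal family of nonconstant $p_1,\dots,p_q\in W$ whose leading monomials $m_1,\dots,m_q$ have pairwise disjoint sets of variables.

Claim: $q\le r$.

(Proof of Claim) Choose a variable $x_{j_t}$ in each $m_t$. Let $M$ be the matrix $(\partial_{j_s}p_t)_{s,t}$ with $x_{j_1},\dots,x_{j_q}$ set to zero. Then $x_{j_s}M_{st}$ is a sum of terms of $p_t$, and it contains $m_t$ exactly when $s=t$. In the ordinary polynomial ring, the leading monomial of $\det M$ is therefore $\prod_t(m_t/x_{j_t})$.

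This monomial is squarefree and of maximum degree, so it survives reduction modulo the relations $x_j^2=x_j$. Hence $\det M$ is nonzero at some 0-1 point, which we may take to have all $x_{j_t}=0$. (This step is the 0-1 case of the Combinatorial Nullstellensatz [1].) At that point, $q$ of the functionals are independent, proving the claim.

Let $Z$ index the variables in $m_1,\dots,m_q$, so that $|Z|\le re$. By maximality, a member of $W$ annihilated by all $\partial_z$ with $z\in Z$ is constant. Thus
$$\dim W\le1+\sum_{z\in Z}\dim\partial_zW.$$

Regard $\partial_zW$ as a space of polynomials in the variables other than $x_z$. Its members have degree at most $e-1$. Its width is at most $2r$, since
$$\partial_j\partial_zp=(\partial_jp)|_{x_z=1}-(\partial_jp)|_{x_z=0}.$$
The induction hypothesis gives the bound. □

For $e,r\ge1$ we have $D(e,r)\le2re\,D(e-1,2r)$. Consequently,
$$D(e,1)\le2^{e(e+1)/2}\,e!\le2^{e^2}.$$

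For each $x\in\{0,1\}^n$ and each triple $i,j,k$ of zero coordinates of $x$, prescribe two of $a_{ij}(x),a_{ik}(x),a_{jk}(x)$ that are to attain the minimum. Together with (L1) and the degree bound, each prescription defines a polyhedral cone. By Proposition 2.1, the union of these cones is the set in Theorem 1.4.

Each cone lies in the linear space defined by its equations. It suffices to prove, by induction on $n\ge0$, that any space $V$ of polynomials of degree at most $d$ satisfying such a system of equations has dimension at most $1+2^{(d-1)^2}n$. This is clear for $n=0$.

Restriction to $x_n=0$ maps $V$ onto a space of the same kind in $n-1$ variables. Its kernel is $\{x_np\mid p\in W\}$, where the members of $W$ have degree at most $d-1$. For $f=x_np$ and $x_j=x_k=x_n=0$, we have
$$a_{jk}(x)=0,\qquad a_{jn}(x)=-\partial_jp(x),\qquad a_{kn}(x)=-\partial_kp(x).$$
The prescribed equation says that the last two functionals are equal on $W$, or that one of them vanishes on $W$. So $W$ has width at most $1$. Lemma 4.1 gives $\dim W\le2^{(d-1)^2}$, which completes the induction. □

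## 5 Proof of Theorem 1.5

### 5.1 An algorithm for large boxes

Compute the polynomials $a_{ij}$. Starting with $N$, try to split each non-singleton set $A$ so that all polynomials across the split coincide. Such a split with common polynomial $c$ exists exactly when the graph on $A$ with edge set $\{ij\mid a_{ij}\ne c\}$ is disconnected. There are $O(n^2)$ candidates for $c$.

If $p$ is a $\mathcal T$-sum, every set $A$ with $|A|\ge2$ has such a split: intersect $A$ with the children of the smallest member of $\mathcal T$ containing it. Hence, if the procedure fails, $p$ is not a tree sum, and by Theorem 1.1 (i) it is not M♮-concave on the box.

Otherwise we obtain a tree $\mathcal T$, and the proof of Lemma 2.2 constructs a representation (1.2). Every triple of distinct indices can be labeled so that $a_{ik}=a_{jk}$, and its three instances of (L2) reduce to $a_{ij}-a_{ik}\ge0$. The remaining conditions in Proposition 2.1 are $a_{ij}\ge0$ and $a_{ii}-a_{ik}\ge0$.

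Thus we must minimize $O(n^3)$ functions over boxes, each of them a $\mathcal T$-sum $\sum_Ah_A(x(A_1),x(A_2))$. This is done by the recursion
$$\phi_A(m)=\min_{u+v=m}\bigl\{h_A(u,v)+\phi_{A_1}(u)+\phi_{A_2}(v)\bigr\},$$
where $\phi_{\{i\}}$ is $0$ on the permitted range of $x_i$ and $+\infty$ elsewhere. The minimum is $\min_m\phi_N(m)$, and it takes $O(n\,b(N)^2)$ evaluations to find. This proves part (i).

### 5.2 Hardness on the unit cube

A violated instance of (L1) or (L2) certifies a negative answer, so the problem is in co-NP. On the cube these conditions involve only distinct indices. The reduction is based on the fact that sorting coordinates preserves (L2), provided a penalty is added.

Let $\mathcal B$ be a partition of $N$ into linearly ordered blocks. Let $\sigma(x)$ be obtained from $x\in\{0,1\}^n$ by moving the ones to the front of each block. If $x_i=0$, then $\sigma(x+\chi_i)=\sigma(x)+\chi_{i^*}$, where $i^*$ depends only on $x$ and on the block of $i$.

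**Lemma 5.1** *Let $F:\{0,1\}^n\to[-M,M]$ satisfy* (L2), *and put*
$$G(x)=F(\sigma(x))-8M\sum_{B\in\mathcal B}\binom{x(B)}2.$$
*Then $G$ satisfies* (L2). *Moreover, for distinct $i,j$ with $x_i=x_j=0$:*

(a) *if $i,j$ lie in different blocks, then $a^G_{ij}(x)=a^F_{i^*j^*}(\sigma(x))$;*

(b) *if $i,j$ lie in the same block, then $a^G_{ij}(x)\ge4M$.*

*Proof* Part (a) holds because the blocks are sorted separately. In (b), the penalty contributes $8M$, and $F\circ\sigma$ contributes at least $-4M$.

Consider a triple of zero coordinates. If it meets three blocks, (L2) follows from (a). If it meets two blocks, the two values across the blocks are equal and at most $4M$, so (b) gives (L2). If it lies in one block, the three values are equal by symmetry. □

We use the following NP-complete problem [17]. We are given an integer $\kappa$ and clauses with one or two literals, with each variable in at most three clauses. The question is whether some assignment satisfies at least $\kappa$ clauses. We may assume that no variable occurs twice in a clause. Let $\mathrm{opt}$ be the maximum number of satisfiable clauses, and let $m$ be the number of two-literal clauses.

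The ground set $N$ consists of the occurrences of literals, two elements $z_1,z_2$ for each two-literal clause, and two further elements $i_+,i_-$. We define two partitions, in which all elements not mentioned are singleton blocks.

- In $\mathcal B_1$, the occurrences of each variable form a block, with the negative occurrences first. Each pair $(z_1,z_2)$ is also a block, in this order.
- In $\mathcal B_2$, a two-literal clause with occurrences $o_1,o_2$ gives the blocks $(o_1,z_1)$ and $(o_2,z_2)$.

Let $\sigma_1,\sigma_2$ be the corresponding sorting maps, and put $\rho=\sigma_2\circ\sigma_1$.

For $y=\sigma_1(x)$, put $\tau_o=y_o$ for a positive occurrence $o$, and $\tau_o=1-y_o$ for a negative one. Give a one-literal clause the score $\tau_o$. Give a two-literal clause the score
$$[y_{z_1}=\tau_{o_1}]+[y_{z_2}=1-\tau_{o_2}],$$
where brackets denote indicators. Let $\mathrm{sc}(x)$ be the total score.

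Claim 1: $\max_x\mathrm{sc}(x)=m+\mathrm{opt}$.

(Proof of Claim 1) Subject to $y_{z_1}\ge y_{z_2}$, the best score of a two-literal clause is $1+\max\{\tau_{o_1},\tau_{o_2}\}$. By the order within the variable blocks, a positive and a negative occurrence of the same variable cannot both have $\tau=1$. So some assignment makes all literals with $\tau=1$ true, which gives the upper bound. Making each variable block constant according to an optimal assignment attains it.

After a pair of bits is sorted, its first entry minus its second indicates whether the bits differ. Hence there are signs $\varepsilon_i=\pm1$ and an integer $c$, all read off from the clauses, such that
$$\mathrm{sc}(x)=c+\sum_{i\ne i_+,i_-}\varepsilon_i\,\rho(x)_i.$$
Set $\varepsilon_{i_\pm}=\pm1$, and let $U$ and $V$ be the sets of elements with sign $+1$ and $-1$, respectively. With $H(w)=w(U)-w(V)$, we have
$$H(\rho(x))=\mathrm{sc}(x)-c+x_{i_+}-x_{i_-}. \tag{5.1}$$

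Put $K=m+\kappa-c$ and $C=2n+|K|$, where $n=|N|$, and define
$$F(w)=(H(w)-K+1)\binom{w(N)}2-C\bigl(w(U)^2+w(V)^2\bigr).$$
Its second differences are
$$a^F_{ij}(w)=K-1-H(w)+\begin{cases}0&(i\in U,\ j\in V),\\ 2C-2(w(N)+1)&(i,j\in U),\\ 2C+2(w(N)+1)&(i,j\in V).\end{cases}$$
The values within $U$ and within $V$ are nonnegative and at least the common value across $U$ and $V$. Thus $F$ satisfies (L2). Moreover, $a^F_{ij}(w)<0$ exactly when $i,j$ have opposite signs and $H(w)\ge K$.

Apply Lemma 5.1 to $F$ with $\mathcal B_2$, and then to the result with $\mathcal B_1$. We obtain a function $f$ satisfying (L2), of the form
$$f(x)=F(\rho(x))-C_2\sum_{B\in\mathcal B_2}\binom{\sigma_1(x)(B)}2-C_1\sum_{B\in\mathcal B_1}\binom{x(B)}2.$$
The constants $C_1,C_2$ can be taken to be integers polynomially bounded in $n$ and $|K|$.

Claim 2: $f$ is M♮-concave if and only if $\mathrm{opt}<\kappa$.

(Proof of Claim 2) Suppose $\mathrm{opt}\ge\kappa$. Take $x$ of maximum score with $x_{i_+}=x_{i_-}=0$. By (5.1) and Lemma 5.1 (a),
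$$a^f_{i_+i_-}(x)=K-1-H(\rho(x))<0.$$

Conversely, suppose $f$ is not M♮-concave. Since (L2) holds, some $a^f_{ij}(x)$ is negative. By two applications of Lemma 5.1, it equals $a^F_{kl}(\rho(x))$, where
$$\rho(x+\chi_i)=\rho(x)+\chi_k,\qquad \rho(x+\chi_j)=\rho(x)+\chi_l.$$
So $H(\rho(x))\ge K$, and we may assume $k\in U$. Then (5.1) and Claim 1 give
$$K+1\le H(\rho(x+\chi_i))\le m+\mathrm{opt}-c+1,$$
that is, $\mathrm{opt}\ge\kappa$.

Finally we bound the degree. The coordinates of $\sigma_1(x)$ have degree at most $3$ at occurrences and at most $2$ at the elements $z_1,z_2$. Thus the coordinates of $\rho(x)$ and both penalty terms have degree at most $5$. Since $\rho(x)(N)=x(N)$, the two terms of $F(\rho(x))$ have degree at most $7$ and $10$.

Hence $f$ has degree at most $10$. Its coefficients are obtained in polynomial time from its values at the points with $x(N)\le10$. This proves part (ii). □

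## 6 Concluding Remarks

### 6.1 Connection with Tree Metrics and Laminar Concave Functions

Hirai and Murota [10] showed that the discrete Hessian of an M-convex function determines a tree metric at each point. Balkanski and Paes Leme [2] use such local trees for set functions, and show that substitutes valuations with concordant trees can be added. The implication (ii) ⇒ (iii) of Theorem 1.2 is in the same spirit. The passage from an ultrametric to a tree in Lemma 2.4 is classical. What Theorems 1.1 and 1.2 add is that a closed form, or stability under averaging, forces a single tree to serve at all points.

Laminar concave functions, of the form $\sum_{A\in\mathcal T}\varphi_A(x(A))$ with concave $\varphi_A$, account for the quadratic case but not for the general one. For example,
$$g(u,v)=-(u+v)^4-(u-v)^4$$
is M♮-concave on $\mathbb Z_+^2$. Indeed, the calculation in Lemma 3.1 gives $R_1g,R_2g\ge0$ and $R_0g=12\bigl((u+v+1)^2-(u-v)^2\bigr)>0$. It is not laminar concave, because $R_0g$ is not a function of $u+v$. The conditions $R_0g,R_1g,R_2g\ge0$ are the rhombus inequalities that define the hives of Knutson and Tao [13].

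### 6.2 Size of the Domain

Let $d\ge3$ and $e=d-2$. On $\{0,\dots,2e\}^3$, consider the polynomial of degree $d$
$$p(x)=-x_1\binom{x_2}{e+1}+x_3\binom{2e-x_2}{e+1}-C(x_1^2+x_2^2+x_3^2).$$
It has
$$a_{12}=\binom{x_2}{e},\qquad a_{23}=\binom{2e-1-x_2}{e},\qquad a_{13}=0.$$
For $0\le x_2\le2e-1$, one of $a_{12},a_{23}$ is positive and the other is zero, and both cases occur. By Proposition 2.1, $p$ is M♮-concave on the box for large $C$. No two of the three functions coincide, so $p$ is not a tree sum. The size $3d-4$ in Theorem 1.1 (i) is therefore optimal up to an asymptotic factor of $3/2$.

### 6.3 Connection with Other Recognition Problems

For set functions, submodularity can be tested in polynomial time up to degree three [3], and the problem is co-NP-complete from degree four on [5, 7]; see [6] for a recent account. Large boxes do not help with that problem. For a multilinear quadratic $q$ and large $C$, the polynomial
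$$x_1x_2\,q(x_3,\dots,x_n)-C\sum_{i<j,\ (i,j)\ne(1,2)}x_ix_j$$
is submodular on a box with positive side lengths exactly when $q\le0$ at its vertices. Theorem 1.5 (i) thus separates M♮-concavity from submodularity.

Iwamasa [11] proved that testing M-convexity of quadratic set functions is co-NP-complete when infinite coefficients are allowed. There the difficulty lies in the effective domain, and the finite-valued case is solvable in polynomial time. The functions in Theorem 1.5 (ii) are finite on the whole cube. We do not know the least degree for which this problem is hard.
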